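# High-Accuracy Sampling from Gaussian Processes in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic benchmarks for Gaussian process (GP) methods call for large draws whose law is provably close to the intended prior. Stephenson, Allison and Pyzer-Knapp obtain such a draw at $n$ inputs in $O(n^{5/2}\log n)$ operations, and known results on Gibbs sampling reduce this to nearly $n^2$. We go below $n^2$. For the RBF, Matérn and rational quadratic kernels with observation noise, we sample to total variation error $\varepsilon$ in expected time $n^{1.921}$, up to factors polynomial in the dimension, the inverse noise variance and $\log(n/\varepsilon)$. The inputs and lengthscales are arbitrary.

## 1 Introduction

### 1.1 Motivation

Stephenson, Allison and Pyzer-Knapp [1] proposed judging a GP sampler by the total variation (TV) distance between its output and an exact draw, since this controls every test that might later be run on the data. Their main guarantee is for contour integral quadrature (CIQ) [2], which repeatedly multiplies by the Gram matrix. Preconditioning reduces the number of products, but each still costs $n^2$ operations. Under the Strong Exponential Time Hypothesis, high-precision products with an RBF Gram matrix need $n^{2-o(1)}$ time once the dimension is superlogarithmic [3]. We show that high-precision sampling can nevertheless be done faster.

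### 1.2 Sampling from Gaussian Processes

Let $K$ be the Gram matrix of a kernel $k$ at $x_1,\dots,x_n\in\mathbb R^d$, where $n\ge2$ and $k(x,x)\le1$. The target is $\mathcal N(0,K+\sigma_\xi^2I)$ and the permitted TV error is $\varepsilon\in(0,\frac12)$. We assume $0<\sigma_\xi\le1$, as further noise can be added afterwards. We count exact real operations. Comparisons, elementary functions, and uniform or normal variates have unit cost.

The costs tabulated in [1] are $O(n^{5/2}\log n)$ for CIQ and $O(n^{2.375}\log n)$ with preconditioning, with further savings in iterations for smooth kernels in fixed dimension. The number of matrix–vector products needed to sample a Gaussian has since been determined almost exactly [4, 5]. The mixing bound of [6] for the Gibbs sampler gives nearly quadratic time for every kernel, which is the best earlier bound we know of for unrestricted inputs.

Near-linear methods need a grid [7], or regular inputs and a cost exponential in $d$ [8]. Kernel sketches [9, 10] work in high dimension, but they control the operator norm, whereas TV between Gaussians depends on the Frobenius norm.

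We consider kernels of the form
$$k(x,x')=\int_0^\infty e^{-s\|x-x'\|^2}\,d\nu(s),\tag{1}$$
where $\nu$ is a fixed probability measure with $\int(s^a+s^{-a})\,d\nu<\infty$ for some $a>0$. A point mass, an inverse gamma law and a gamma law give the RBF, Matérn and rational quadratic kernels. Lengthscales are absorbed into the inputs. Unless $\nu$ is a point mass, we take as given a polylogarithmic-size table of Gauss quadrature rules for $\nu$, which does not depend on the input locations (Appendix B).

**Theorem 1.** *For a kernel (1) and any inputs in $\mathbb R^d$, a vector whose law is within TV distance $\varepsilon$ of $\mathcal N(0,K+\sigma_\xi^2I)$ can be generated*

1. *in expected time $\tilde O(d^2\sigma_\xi^{-4}\,n^{1.921})$, or*
2. *in worst-case time $\tilde O(d^2\sigma_\xi^{-4}\varepsilon^{-1}\,n^{1.87})$.*

*Here $\tilde O$ hides a polynomial in $\log(nd/(\sigma_\xi\varepsilon))$.*

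The exponents use fast matrix multiplication. Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. It is symmetric, homogeneous and subadditive. Building on [11], it is proved in [12, Theorem 1.1] and [13, Theorem 1.2] that, for $a\ge b\ge c>0$,
$$\omega(a,b,c)\le\begin{cases}a+b&\text{if }c(a+b)\le ab,\\ (ab+bc+ca)^2/(4abc)&\text{otherwise.}\end{cases}\tag{2}$$
These recent results are not needed to beat $n^2$. With the older bounds of [14], part 1 holds with exponent $1.98$.

### 1.3 Outline

Section 2 recalls the quadratic sampler, which we use as a rarely called subroutine. Section 3 expresses the kernel through entrywise products of low-rank matrices. Section 4 gives the new sampler for such products, and Section 5 draws the consequence for indistinguishability. Proofs are in the appendices.

Throughout, $\sigma^2=\sigma_\xi^2/2$ and $A=K+\sigma^2I$. As in [1], part of the noise is held back until the end. We write $\|\cdot\|$ for the operator or Euclidean norm, $\circ$ for the entrywise product and $\odot$ for the row-wise Kronecker product, so that $(X\odot Y)(X\odot Y)^T=XX^T\circ YY^T$.

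## 2 Gibbs Sampling

Convergence of the Gibbs sampler for Gaussian targets is classical [15]; see [6] for sharp log-concave bounds. The following form is essentially known, and we prove it in Appendix A for completeness.

**Lemma 2.** *For any kernel, a vector $\alpha$ within TV distance $\delta$ of $\mathcal N(0,A^{-1})$ can be generated with $O(n^2\sigma^{-2}\log(n/\delta))$ operations and kernel evaluations, in $O(n)$ memory. Then $A\alpha$ is within $\delta$ of $\mathcal N(0,A)$.*

A sampler that works for every kernel and only reads entries of $K$ must read $\Omega(n^2)$ of them in expectation (Appendix A). Any polynomial improvement in $n$ must therefore use the form of the kernel.

## 3 Product Factorisation

Call $K$ an *$(m,r)$-product* if $K=G_1\circ\dots\circ G_m$, where $G_t=F_tF_t^T$ and each $F_t\in\mathbb R^{n\times r}$ is given explicitly and has rows of norm at most 1.

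Fourier series of periodised kernels are a familiar source of low-rank factors [16], but their length grows with the diameter of the data. We avoid this by multiplying several series whose periods are proportional to distinct primes.

**Lemma 3.** *For a kernel (1) and $\delta\in(0,\frac12)$, one can compute $(m,r)$-products $K^{(1)},\dots,K^{(q)}$ and weights $\pi_l\ge0$ with $\sum_l\pi_l\le1$ such that every entry of $K-\sum_l\pi_lK^{(l)}$ is at most $\delta$ in absolute value. Here $m=O(d\log n)$, both $q$ and $r$ are polylogarithmic in $nd/\delta$, and the cost is $nd\,\mathrm{polylog}(nd/\delta)$.*

### 3.1 Nyström splitting

Let $K$ be an $(m,r)$-product. We remove the large eigenvalues from each prefix and each suffix of the product. Treating a dominant subspace exactly and randomising only the remainder is also the idea behind Hutch++ [17].

Draw $h$ *landmark* indices independently and uniformly from $\{1,\dots,n\}$. Let $L_0$ be the all-ones column. For $t=1,\dots,m$, put $X_t=L_{t-1}\odot F_t$, let the columns of $Q_t$ be an orthonormal basis for the span of the landmark rows of $X_t$, and set
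$$L_t=X_tQ_t,\qquad R_t=X_t-L_tQ_t^T.$$
Thus $L_t$ has at most $h$ columns and $R_t$ has at most $hr$. The same construction run backwards, with $h'$ landmarks and starting from the all-ones column $L'_{m+1}$, gives $L'_t$ and $R'_t$.

For $0\le t\le m$ define the residuals
$$B_t=G_1\circ\dots\circ G_t-L_tL_t^T,\qquad C_t=G_{t+1}\circ\dots\circ G_m-L'_{t+1}L_{t+1}'^T.$$
An empty product is the all-ones matrix, so $B_0=C_m=0$. Orthogonality gives
$$\begin{gathered}L_{t-1}L_{t-1}^T\circ G_t=L_tL_t^T+R_tR_t^T,\\ B_t=B_{t-1}\circ G_t+R_tR_t^T,\qquad C_{t-1}=C_t\circ G_t+R'_tR_t'^T.\end{gathered}\tag{3}$$
In particular, the residuals are positive semidefinite with diagonal entries at most 1. The standard bound for uniform Nyström sampling (see, for example, [18]) takes the following form.

**Lemma 4.** *Let $\ell\ge1$, $\lambda=16\ell n/h$ and $\lambda'=16\ell n/h'$. With probability at least $1-2mne^{-\ell}$, we have $\|B_t\|\le\lambda$ and $\|C_t\|\le\lambda'$ for all $t$.*

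## 4 Merge-and-Repair Sampling (MRS)

We represent $B_t$ by a random matrix $Z$ of limited width, absorbing one factor at a time as in recursive tensor sketching [9]. To narrow $Z$, we rotate it as in [19] and merge pairs of columns with random signs, as in CountSketch [20]. A matrix martingale controls the accumulated change, in the manner of [21].

The resulting covariance need not be close to $K$ in Frobenius norm. However, the random sign cancels the first-order effect of each merge on the *law* of the output. Because both residuals are small, the remaining effect is of order $\sqrt{n\lambda\lambda'}/w^2$ at width $w$, up to logarithmic and noise factors. We cancel this too, by calling a slow *repair* with a probability of that order.

Fix $\frac12\le\beta\le\eta\le\mu\le1$ with
$$\gamma:=\mu-\tfrac12(3-\eta-\beta)\ge0.$$
Take sufficiently large constants $c_1,c_2,c_0$, chosen in that order, and set
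$$\ell=\Big\lceil c_0\log\frac{nmr}{\sigma\varepsilon}\Big\rceil,\qquad h=\lceil n^\eta\rceil,\qquad h'=\lceil n^\beta\rceil,$$
$$\varrho_w=\frac{c_1\ell^6\sqrt{n\lambda\lambda'}}{\sigma^4w^2},\qquad N=\lceil c_2\ell^7m\sigma^{-4}\theta n^\mu\rceil.$$
Here $\lambda,\lambda'$ are as in Lemma 4, and $\theta$ is either $1$ or $\ell/\varepsilon$.

> **Algorithm 1: One pass.**
>
> 1. Compute the splittings of Section 3.1. Draw $y\sim\mathcal N(0,L'_1L_1'^T+\sigma^2I)$. Let $Z$ have no columns and set $j=0$.
> 2. For $t=1,\dots,m$:
>    - *Emit.* Draw a standard Gaussian matrix $W$. Add to each $y_i$ the inner product of the $i$th rows of $[L_{t-1},Z]W$ and $R'_t$.
>    - *Extend.* Replace $Z$ by $[Z\odot F_t,R_t]$.
>    - *Compress.* While $Z$ has more than $N$ columns, perform a round.
> 3. Return $(y,j)$.
>
> **A round.** Let $w$ be the width of $Z$ at the start of the round. Multiply its columns by independent random signs, then multiply on the right by the orthogonal $w\times w$ Hartley matrix. Form two disjoint pools $\mathcal U,\mathcal V$ of $\lfloor w/2\rfloor$ columns each. Repeat the following $\lceil w/8\rceil$ times.
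>
> - *Toss.* While $j<\ell$ and a fresh coin with heads probability $\varrho_w$ shows heads, add the output of Algorithm 2 to $y$ and increase $j$ by 1.
> - *Merge.* Draw $u\in\mathcal U$, $v\in\mathcal V$ and $s\in\{\pm1\}$ independently and uniformly. Replace the columns $z_u,z_v$ by the single column $z_u+sz_v$, which belongs to neither pool.

### 4.1 Repairing

Writing a density as a mixture of a cheap component and a rare expensive one is the classical composition method [22]. We sample the rare component by rejection, using an unbiased estimate of the acceptance probability, as is done for log-concave targets in [23].

> **Algorithm 2: Repair.** Let $g=\lceil\lambda'\rceil$. Make up to $3\ell$ independent trials, and return $0$ if none succeeds.
>
> 1. Draw independent $\alpha_1,\alpha_2$ by Lemma 2 with $\delta=e^{-\ell}$. Put $D=\operatorname{diag}(\alpha_1+\mathrm i\alpha_2)$.
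> 2. Draw $u_1,\dots,u_g$ independently and uniformly from $\mathcal U$, and compute
> $$\hat\Phi=\frac1{g|\mathcal V|}\sum_{a=1}^g\sum_{v\in\mathcal V}\Big(\operatorname{Re}\cosh\big(\ell\,z_{u_a}^TDC_tDz_v\big)-1\Big).$$
> 3. Clip $\Psi=1-(\varrho_w^{-1}-1)\hat\Phi$ to $[0,2]$, obtaining $\bar\Psi$. With probability $\bar\Psi/2$, return $\ell^{-1/2}A\alpha_1$.

A pass aims at covariance $2A$. It samples one copy of $A$ and keeps the other in reserve, and each repair spends $A/\ell$ of the reserve. Later passes supply what is left.

Precisely, MRS runs $\ell$ independent passes $(y_p,j_p)$ and returns
$$\hat y=\frac1{\sqrt2}\sum_{p=1}^{\ell}b_{p-1}y_p+\sigma\xi,\qquad b_0=1,\quad b_p=b_{p-1}\sqrt{\frac{1-j_p/\ell}{2}},\tag{4}$$
where $\xi\sim\mathcal N(0,I)$ is independent of the passes.

**Theorem 5.** *Let $K$ be an $(m,r)$-product and let $\kappa=\max\{\omega(1,\eta,\eta),\omega(1,\mu,\beta)\}$. In both cases below, the law of $\hat y$ is within TV distance $\varepsilon$ of $\mathcal N(0,K+\sigma_\xi^2I)$. Costs are stated up to factors polynomial in $r$ and $\ell$.*

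1. *With $\theta=1$, the expected cost is $m^2\sigma^{-4}n^{\max\{\kappa,\ \omega(1,1,1-\beta)-\gamma\}+o(1)}$.*
2. *With $\theta=\ell/\varepsilon$ and all tosses omitted, the cost is always at most $m^2\sigma^{-4}\varepsilon^{-1}n^{\kappa+o(1)}$.*

Theorem 1 follows from this and Lemma 3 (Appendix C.5).

## 5 "Indistinguishable" distributions

In [1], two distributions are called $\varepsilon$-indistinguishable if the optimal test between them, under equal prior odds, errs with probability at least $\frac12-\varepsilon$. It is shown there that TV distance at most $2\varepsilon$ suffices. Since TV is subadditive over independent draws, Theorem 1 with accuracy $\varepsilon/M$ gives the following.

**Corollary 6.** *For a kernel (1), one can generate $M$ datasets that are jointly $\varepsilon$-indistinguishable from $M$ independent exact draws, in expected time $\tilde O(d^2\sigma_\xi^{-4}n^{1.921})\,\mathrm{polylog}(2M)$ per dataset.*

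The test may know the kernel, the inputs and the algorithm, and may use unlimited computation. It does not see the sampler's internal random choices or its running time.

## 6 Discussion and conclusion

For the standard isotropic kernels, a reliable noisy GP draw costs polynomially less than writing down the Gram matrix. This holds for all inputs whenever $d^2\sigma_\xi^{-4}\le n^{0.07}$ and $\log(1/\varepsilon)=n^{o(1)}$.

The result is asymptotic and we report no experiments. MRS relies on fast matrix multiplication, needs more memory than CIQ and depends more strongly on the noise level. Its polylogarithmic dependence on $1/\varepsilon$ holds for the expected time, since an occasional run performs a quadratic-time repair. Appendix D compares the methods.

## A Gibbs Sampling

For $\Sigma\succ0$ and $\Sigma'\succeq0$ we use
$$\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le2\,\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F.\tag{$\dagger$}$$
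This is trivial if the norm exceeds $\frac12$. Otherwise it follows from Pinsker's inequality and the bound $x-\log(1+x)\le x^2$ for $|x|\le\frac12$.

*Proof of Lemma 2.* Start at $\alpha=0$. At each step choose $i$ with probability $A_{ii}/\operatorname{Tr}A$, draw $\xi\sim\mathcal N(0,1)$, and set
$$\alpha_i\leftarrow\alpha_i-(A\alpha)_i/A_{ii}+\xi/\sqrt{A_{ii}}.$$
A step costs $O(n)$. In terms of $x=A^{1/2}\alpha$ it reads $x\leftarrow(I-aa^T)x+a\xi$, where $a=A^{1/2}e_i/\sqrt{A_{ii}}$ is a unit vector with $\mathbb E\,aa^T=A/\operatorname{Tr}A\succeq\sigma^2I/(2n)$.

Given the chosen indices, $x$ is a centred Gaussian after $T$ steps. Its covariance $\Sigma_T$ satisfies
$$I-\Sigma_T=(I-aa^T)(I-\Sigma_{T-1})(I-aa^T)\succeq0.$$
Hence $\mathbb E\operatorname{Tr}(I-\Sigma_T)\le n(1-\sigma^2/(2n))^T$. By $(\dagger)$ and convexity, the TV error is at most twice this. Take $T=\lceil2n\sigma^{-2}\log(2n/\delta)\rceil$. ∎

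**Remark (the quadratic lower bound).** Take $\sigma_\xi=1$ and $\varepsilon\le\frac1{20}$. Compare $K=I$ with $K=I+e_ie_j^T+e_je_i^T$, where $i\ne j$. The event $y_iy_j>0$ has probabilities $\frac12$ and $\frac23$ under the two targets, so the two output laws must differ by at least $\frac16-\frac1{10}=\frac1{15}$. On input $I$, the sampler must therefore read each off-diagonal pair with probability at least $\frac1{15}$.

## B Product Factorisation

*Proof of Lemma 3.* Put $S=\lceil\log_2n\rceil$ and $\delta_0=c\delta/(dS)$ for a small constant $c>0$.

*Reduction to RBF kernels.* By Markov's inequality, all but $O(\delta_0)$ of the mass of $\nu$ lies in $O(\log(1/\delta_0))$ dyadic intervals $[s_0,2s_0)$. Let $J=\lceil\log_3(1/\delta_0)\rceil$. On each interval, replace $\nu$ by its Gauss rule with at most $J$ nodes. These rules form the table mentioned in Section 1.2. Each has nonnegative weights and nodes in the interval, and is exact for polynomials of degree below $2J$.

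For any $\rho\ge0$, the function $e^{-s\rho}$ is bounded by 1 on the complex disc $|s-3s_0/2|\le3s_0/2$. By Cauchy's estimate, its Taylor polynomial of degree $J-1$ has error at most $\frac32 3^{-J}$ on the interval. The total quadrature error is thus $O(\delta_0)$, uniformly in $\rho=\|x-x'\|^2$.

After rescaling the inputs, each RBF kernel is a product over the $d$ coordinates of $e^{-t^2}$, where $t$ is a coordinate difference. It remains to approximate one such factor within $O(S\delta_0)$ by an $(S,r)$-product.

*One coordinate.* Let $T=\sqrt{S\log(1/\delta_0)}$ and $f(t)=e^{-t^2/S}$. Sort the $n$ coordinate values and shrink every gap longer than $T$ to length $T$. A distance that changes is at least $T$ both before and after, so entries change by at most $\delta_0$. All differences now satisfy $|t|\le nT$.

Let $p_1,\dots,p_S$ be the first $S$ primes and put $P_b=4Tp_b$. Poisson summation gives
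$$\sum_{l\in\mathbb Z}f(t-lP_b)=\frac{\sqrt{\pi S}}{P_b}\sum_{l\in\mathbb Z}e^{-\pi^2Sl^2/P_b^2}\cos\frac{2\pi lt}{P_b}.$$
The left side equals $f(\operatorname{dist}(t,P_b\mathbb Z))+O(\delta_0)$. On the right, the terms with $|l|>\lceil P_bT\rceil$ contribute at most $\operatorname{erfc}(\pi\sqrt S\,T)\le\delta_0$. Drop them and divide by the resulting value at $t=0$. This gives a kernel
$$f_b(t)=f(\operatorname{dist}(t,P_b\mathbb Z))+O(\delta_0)$$
with nonnegative Fourier coefficients. It is therefore an inner product of unit vectors of $O(p_ST^2)$ weighted sines and cosines.

If $|t|\le T$, then $\prod_bf_b(t)=e^{-t^2}+O(S\delta_0)$. Suppose instead that $T<|t|\le nT$. At most one multiple $4Tl$ lies within $T$ of $t$, and it has $l\ne0$. If $\operatorname{dist}(t,P_b\mathbb Z)<T$ for every $b$, then $l$ is divisible by $\prod_bp_b\ge n$. This forces $|t|>4Tn-T>nT$, a contradiction. So some $f_b(t)$ is $O(\delta_0)$, and both the product and $e^{-t^2}$ are $O(\delta_0)$. ∎

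*Proof of Lemma 4.* Let $\phi_i$ be row $i$ of $F_1\odot\dots\odot F_t$, and let $H_t$ be the span of the landmark rows. Then $H_t\subseteq H_{t-1}\otimes\mathbb R^r$. By induction, the rows of $X_t$ and $L_t$ are orthonormal coordinates of the projections of the $\phi_i$ onto $H_{t-1}\otimes\mathbb R^r$ and $H_t$ respectively. So $B_t$ is the Gram matrix of their projections onto $H_t^\perp$.

If $\lambda\ge n$, the bound follows from $\operatorname{Tr}B_t\le n$. Otherwise, work in the span of the $\phi_i$ and put $\Sigma=\sum_i\phi_i\phi_i^T$. Associate with each landmark $i$ the matrix
$$h^{-1}(\Sigma+\lambda I)^{-1/2}(n\phi_i\phi_i^T+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$
These matrices are independent and positive semidefinite, their expectations sum to $I$, and their norms are at most $R=2n/(\lambda h)=1/(8\ell)$. By the matrix Chernoff inequality [24], their sum is at least $\frac12I$ except with probability $ne^{-1/(8R)}=ne^{-\ell}$.

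In that case every unit vector $x\perp H_t$ satisfies $\lambda\ge\frac12(x^T\Sigma x+\lambda)$, so $\|B_t\|\le\lambda$. The argument for $C_t$ is the same, and a union bound finishes the proof. ∎

## C Merge-and-Repair Sampling

Call a quantity *negligible* if it is at most $(nmr\ell/(\sigma\varepsilon))^{O(1)}2^{-\ell}$, with the implied constant independent of $c_0$. Taking $c_0$ large makes any such bound smaller than $\varepsilon/2$. We condition on landmarks satisfying Lemma 4, at negligible cost in TV.

A round makes at most $w/4$ merges and leaves at most $7w/8$ columns. Before each merge, both pools have at least $w/4$ members. Also $w\le r(N+h)\le2rN$, so a pass has at most $2mrN$ merges. Summing a geometric series for each $t$ gives
$$\sum_{\text{merges}}w^{-2}\le\frac{2m}N,\qquad\sum_{\text{merges}}\varrho_w\le\frac{32c_1}{c_2}\,\frac{n^{-\gamma}}\theta\le\frac{n^{-\gamma}}{8\theta}.\tag{5}$$

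From the extension at level $t$ until the next emission, define the *outstanding covariance*
$$\Omega=(L_tL_t^T+ZZ^T)\circ C_t.$$
Initially $t=0$ and $\Omega=C_0=K-L'_1L_1'^T$. At the end $\Omega=0$. The steps affect it as follows.

- An emission adds to $y$ a centred Gaussian with covariance $(L_{t-1}L_{t-1}^T+ZZ^T)\circ R'_tR_t'^T$. By (3), the emission and the following extension reduce $\Omega$ by exactly this matrix.
- A rotation leaves $\Omega$ unchanged.
- A merge adds $sE_{uv}$ to $\Omega$, where $E_{uv}=(z_uz_v^T+z_vz_u^T)\circ C_t$.

### C.1 Controlling the sketch

Call a state within a round *good* if

- (G1) every entry of every pooled column has square at most $8\ell/w$, and
- (G2) $ZZ^T\circ C_t\preceq2A$, $\ \|Z\|^2\le2\lambda$, and $(ZZ^T)_{ii}\le2$ for all $i$.

For a pooled column put $V_u=A^{-1/2}\operatorname{diag}(z_u)C_t^{1/2}$, so that
$$A^{-1/2}E_{uv}A^{-1/2}=V_uV_v^T+V_vV_u^T.$$
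In a good state, with sums over either pool and for any real coefficients $a_u$,
$$\|V_u\|^2\le\frac{8\ell\lambda'}{\sigma^2w},\qquad\|V_u\|_F^2\le\frac{8\ell n}{\sigma^2w},\tag{6}$$
$$\sum_uV_uV_u^T\preceq2I,\qquad\Big\|\sum_ua_uV_u\Big\|_F^2\le\frac{2\lambda}{\sigma^2}\sum_ua_u^2.\tag{7}$$
The first bound in (6) follows from (G1). The first in (7) follows from (G2), because $V_uV_u^T=A^{-1/2}(z_uz_u^T\circ C_t)A^{-1/2}$. The two Frobenius bounds use $\|\operatorname{diag}(z)C_t^{1/2}\|_F^2=\sum_iz_i^2(C_t)_{ii}\le\|z\|^2$.

**Lemma 7.** *Except with negligible probability, the state is good before every toss and every merge of a pass.*

*Proof.* The evolution of $Z$ does not depend on the tosses. Check (G1) after each rotation and (G2) after each extension or merge, and stop at the first failure.

Entries of the Hartley matrix have absolute value at most $\sqrt{2/w}$. When a rotation occurs, rows of $Z$ have squared norm at most 2. By Hoeffding's inequality, each entry then violates (G1) with probability at most $2e^{-\ell}$.

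For (G2), consider a martingale of dimension at most $n$ whose increments at the merges are $s(Y_uY_v^T+Y_vY_u^T)$. Suppose that $\|Y_u\|^2\le a/w$ and $\|\sum_uY_uY_u^T\|\le2b$ for each pool. An increment has norm at most $R=2a/N$, and its square is at most $(2a/w)(Y_uY_u^T+Y_vY_v^T)$. Its conditional second moment therefore has norm at most $32ab/w^2$. By (5), the predictable quadratic variation has norm at most $\upsilon=64abm/N$.

The matrix Freedman inequality [25] bounds the probability that the norm of the martingale ever reaches $b$ by
$$2n\exp\Big(-\frac{b^2}{2\upsilon+2Rb/3}\Big)\le2n\exp\Big(-\frac{bN}{130\,am}\Big).\tag{8}$$
We apply this in three ways.

First, emitted covariances are positive semidefinite, so
$$ZZ^T\circ C_t\preceq\Omega\preceq K+\sum sE_{uv},$$
where the sum is over past merges. Take $Y_u=V_u$, $a=8\ell\lambda'/\sigma^2$ and $b=1$. While this martingale has norm at most 1, the right side is at most $2A$.

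Second, fix $t$. By (3), throughout the compression at level $t$,
$$ZZ^T=B_t+\sum s(z_uz_v^T+z_vz_u^T)\circ G_{t'+1}\circ\dots\circ G_t,$$
where the sum is over past merges and $t'\le t$ is the level of the merge. Let $G$ be a Gram matrix of vectors $g_i$ of norm at most 1. Then $E\circ G=J^T(E\otimes I)J$ for the contraction $Je_i=e_i\otimes g_i$. For symmetric $E$ this gives $\|E\circ G\|\le\|E\|$ and $(E\circ G)^2\preceq E^2\circ G$. The extra factors therefore preserve our bounds $R$ and $\upsilon$. So (8) applies with $Y_u=z_u$, $a=8\ell n$ and $b=\lambda$, and gives $\|Z\|^2\le2\lambda$.

Third, apply the scalar case to the $i$th diagonal entry of the same sum, with $Y_u=(z_u)_i$, $a=8\ell$ and $b=1$. This gives $(ZZ^T)_{ii}\le2$.

The three ratios $a/b$ are at most $128\ell^2\sigma^{-2}n^{1-\beta}$, $h/2$ and $8\ell$. Since $\mu\ge\eta\ge1-\beta$, our choice of $N$ makes (8) at most $2ne^{-\ell}$ in each case. A union bound over rotations, entries, $t$ and $i$ completes the proof. ∎

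### C.2 Bounding the effect of a merge

Let $x,x'$ be independent $\mathcal N(0,I)$ vectors and put $\zeta=x+\mathrm ix'$. For symmetric $\Delta$ with $\|\Delta\|<1$,
$$\frac{d\mathcal N(0,I+\Delta)}{d\mathcal N(0,I)}(x)=\mathbb E_{x'}\exp\big(\tfrac12\zeta^T\Delta\zeta\big).\tag{9}$$
To check this, diagonalise $\Delta$. On both sides, an eigenvalue $\delta$ contributes the factor $(1+\delta)^{-1/2}\exp\big(\delta x_i^2/(2(1+\delta))\big)$.

For a finite indexed family $\mathcal D$ of real symmetric matrices, define
$$\Phi(\mathcal D)=\operatorname*{avg}_{\Delta\in\mathcal D}\operatorname{Re}\cosh\big(\tfrac12\zeta^T\Delta\zeta\big)-1,\qquad\chi(\mathcal D)^2=\operatorname*{avg}_{\Delta,\Delta'\in\mathcal D}(\operatorname{Tr}\Delta\Delta')^2.$$

**Lemma 8.** *If $\|\Delta\|_F^2\le\tau\le1/(8\ell^2)$ for all $\Delta\in\mathcal D$, then $\|\Phi(\mathcal D)\|_{L^\ell}\le8\ell^2\chi(\mathcal D)$.*

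*Proof.* Expand $\Phi=\sum_{p\ge1}\operatorname{Re}f_p$, where
$$f_p=\frac{\langle T_p,\zeta^{\otimes4p}\rangle}{4^p(2p)!},\qquad T_p=\operatorname{avg}\Delta^{\otimes2p}.$$
We have $\|T_p\|_F^2=\operatorname{avg}(\operatorname{Tr}\Delta\Delta')^{2p}\le\tau^{2p-2}\chi^2$.

Since $\mathbb E\zeta\zeta^T=0$ and $\mathbb E\zeta\bar\zeta^T=2I$, Wick's formula expresses $\mathbb E|\langle T_p,\zeta^{\otimes4p}\rangle|^2$ as $2^{4p}$ times the sum of the inner products of $T_p$ with its $(4p)!$ index permutations. By Cauchy–Schwarz,
$$\|f_p\|_{L^2}^2\le\binom{4p}{2p}\|T_p\|_F^2\le16^p\tau^{2p-2}\chi^2.$$
Gaussian hypercontractivity [26, Chapter 5] states that a real polynomial $f$ of degree at most $D$ satisfies $\|f\|_{L^\ell}\le(\ell-1)^{D/2}\|f\|_{L^2}$ for $\ell\ge2$. Hence
$$\|\Phi\|_{L^\ell}\le\sum_{p\ge1}(4\ell^2)^p\tau^{p-1}\chi\le8\ell^2\chi.\qquad∎$$

**Lemma 9.** *In a good state, let $\mathcal R$ be the law of the output of Algorithm 2. Then the mixture*
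$$(1-\varrho_w)\operatorname*{avg}_{u,v,s}\mathcal N(0,A/\ell+sE_{uv})+\varrho_w\mathcal R$$
*is well defined and is within negligible TV distance of $\mathcal N(0,A/\ell)$.*

*Proof.* Write $\varrho=\varrho_w$ and $\Delta_{uv}=\ell(V_uV_v^T+V_vV_u^T)$. By (6),
$$\|\Delta_{uv}\|_F^2\le\tau:=\frac{256\,\ell^4n\lambda'}{\sigma^4w^2}\le\frac1{8\ell^2}.$$
The last inequality uses $w>N$ and $\beta+2\mu\ge3-\eta\ge2$. In particular, $A/\ell\pm E_{uv}\succ0$.

*Step 1: the perturbations are nearly orthogonal.* Let $\mathcal D$ be the family of all $\Delta_{uv}$, and let $\mathcal D_u$ be the subfamily with first index $u$. For any real coefficients, (7) gives
$$\Big\|\sum_{u,v}a_{uv}V_uV_v^T\Big\|_F^2\le\Big\|\sum_uV_uV_u^T\Big\|\sum_u\Big\|\sum_va_{uv}V_v\Big\|_F^2\le\frac{4\lambda}{\sigma^2}\sum_{u,v}a_{uv}^2.$$
So the Gram matrix of $\mathcal D$, for the trace inner product, has norm at most $16\ell^2\lambda/\sigma^2$. For $\mathcal D_u$, the first factor in the middle expression is just $\|V_u\|^2$. By (6), its Gram matrix has norm at most $64\ell^3\lambda\lambda'/(\sigma^4w)$.

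The squared Frobenius norm of a Gram matrix is at most its operator norm times its trace, and the trace is at most $\tau$ times the size of the family. As $|\mathcal D|\ge w^2/16$ and $|\mathcal D_u|\ge w/4$, we obtain
$$\chi(\mathcal D)^2=O\Big(\frac{\ell^6n\lambda\lambda'}{\sigma^6w^4}\Big),\qquad\chi(\mathcal D_u)^2=O\Big(\frac{\ell^7n\lambda\lambda'^2}{\sigma^8w^4}\Big).\tag{10}$$

*Step 2: the estimate is small.* At a TV cost of $6\ell e^{-\ell}$, assume that all Gibbs draws are exact. Then $\zeta=A^{1/2}(\alpha_1+\mathrm i\alpha_2)$ has the law used above, and
$$\tfrac12\zeta^T\Delta_{uv}\zeta=\ell\,z_u^TDC_tDz_v.$$
Thus $\hat\Phi=g^{-1}\sum_a\Phi(\mathcal D_{u_a})$. Given $\zeta$, this is an average of independent variables with mean $\Phi(\mathcal D)$. Conditional symmetrisation and Khintchine's inequality, followed by Minkowski's inequality in $L^{\ell/2}$, give
$$\|\hat\Phi-\Phi(\mathcal D)\|_{L^\ell}\le2\sqrt{\ell/g}\,\max_u\|\Phi(\mathcal D_u)\|_{L^\ell}.$$
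By Lemma 8, (10) and $g\ge\lambda'$,
$$\|\hat\Phi\|_{L^\ell}=O\Big(\frac{\ell^6\sqrt{n\lambda\lambda'}}{\sigma^4w^2}\Big)\le\frac{\varrho}{e},$$
which is how $c_1$ is chosen. Clipping has no effect unless $|\hat\Phi|>\varrho$, and then it changes $\Psi$ by at most $|\hat\Phi|/\varrho$. Therefore
$$\mathbb E|\Psi-\bar\Psi|\le\mathbb E(|\hat\Phi|/\varrho)^\ell\le e^{-\ell}.\tag{11}$$

*Step 3: the mixture has the right density.* A trial proposes $\ell^{-1/2}A\alpha_1=(A/\ell)^{1/2}x$, so we work in the coordinate $x$, with densities relative to $\mathcal N(0,I)$. Let $\Lambda$ be the density of $\operatorname{avg}_{u,v,s}\mathcal N(0,I+s\Delta_{uv})$. By (9), $\mathbb E[\hat\Phi\mid x]=\Lambda(x)-1$. Hence $\mathbb E\Psi=1$ and
$$(1-\varrho)\Lambda(x)+\varrho\,\mathbb E[\Psi\mid x]=1.$$
An accepted proposal has density $\mathbb E[\bar\Psi\mid x]/\mathbb E\bar\Psi$. By (11), this is within $2e^{-\ell}$ of $\mathbb E[\Psi\mid x]$ in $L^1$. Finally, each trial succeeds with probability at least $\frac13$, so all $3\ell$ trials fail with probability at most $e^{-\ell}$. ∎

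### C.3 Proof of the accuracy claims in Theorem 5

*One pass.* Given the landmarks, the sequence of widths is deterministic. The number $j$ of repairs is therefore dominated by a sum of independent geometric variables, one for each merge. By (5),
$$\mathbb Ej\le2\sum\varrho_w\le n^{-\gamma},\qquad\mathbb Ee^j\le\prod\frac{1-\varrho_w}{1-e\varrho_w}\le e^{3\sum\varrho_w}\le2.\tag{12}$$
These bounds hold for every choice of landmarks. In particular, $j$ reaches $\ell$ with probability at most $2e^{-\ell}$.

Fix a Borel set $H\subseteq\mathbb R^n$. Associate with each state the number
$$P=\mathcal N\big(y,\ \Omega+(1-j/\ell)A\big)(H)\in[0,1].$$
After step 1 of Algorithm 1, $\mathbb EP=\mathcal N(0,2A)(H)$. A rotation leaves $P$ unchanged. An emission together with its extension preserves $P$ in conditional expectation.

Treat a toss and its consequence, either one repair or one merge, as a single step. Suppose that the state is good and $j<\ell$, and put $\Omega'=\Omega+(1-(j+1)/\ell)A\succeq0$. Before the step, the measure defining $P$ is
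$$\mathcal N(y,\Omega')*\mathcal N(0,A/\ell).$$
Its conditional expectation after the step is $\mathcal N(y,\Omega')$ convolved with the mixture in Lemma 9. So the conditional expected change in $P$ is negligible, uniformly in $H$.

Stop if the state before a toss is not good or if $j=\ell$. By Lemma 7 and (12), this has negligible probability. There are at most $2mrN+\ell$ tosses, so the final value of $\mathbb EP$ differs negligibly from the initial one. Since $\Omega=0$ at the end, we conclude that for an independent $X\sim\mathcal N(0,A)$,
$$\frac{y+\sqrt{1-j/\ell}\,X}{\sqrt2}\quad\text{is within negligible TV distance of }\mathcal N(0,A).\tag{13}$$

*All passes.* Put $S_p=2^{-1/2}\sum_{p'\le p}b_{p'-1}y_{p'}+b_pX$, so that $S_0=X$. Conditioning on the first $p-1$ passes and applying (13) shows that the laws of $S_p$ and $S_{p-1}$ differ negligibly. Hence $S_\ell+\sigma\xi=\hat y+b_\ell X$ is within negligible distance of $\mathcal N(0,K+\sigma_\xi^2I)$.

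Now condition on all the passes. Since $b_\ell^2\le2^{-\ell}$ and $\|A\|_F\le2n$, inequality $(\dagger)$ shows that deleting $b_\ell X$ changes the law by at most $4n\sigma^{-2}2^{-\ell}$. The total error is negligible, and so at most $\varepsilon/2$, for either value of $\theta$.

When $\theta=\ell/\varepsilon$, (5) shows that a head occurs in some pass with probability at most $\varepsilon/8$. Omitting the tosses therefore adds at most $\varepsilon/8$ to the error. ∎

### C.4 Proof of the cost claims in Theorem 5

We suppress factors $n^{o(1)}$ and polynomials in $r$ and $\ell$.

*Splitting.* To find $Q_t$, select a maximal independent set $Y$ of landmark rows [27]. Compute a Cholesky factorisation $YY^T=UU^T$ by block recursion and set $Q_t=Y^TU^{-T}$. This costs $h^{\omega(1,1,1)}$, which is $O(n^{\omega(1,\eta,\eta)})$. Forming $L_t$ and $R_t$ costs $n^{\omega(1,\eta,\eta)}$. The backward splitting costs no more, since $\beta\le\eta$. The total is $m\,n^{\omega(1,\eta,\eta)}$.

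*Emission.* The matrices multiplied have sizes at most $n\times2N$ and $2N\times h'r$. Cutting the inner dimension into blocks of size $n^\mu$ gives a total over all levels of
$$m\,(N/n^\mu)\,n^{\omega(1,\mu,\beta)},\quad\text{that is,}\quad m^2\sigma^{-4}\theta\,n^{\omega(1,\mu,\beta)}.$$

*Extension and compression.* A Hartley transform of any length $w$ costs $O(w\log w)$ by the fast Fourier transform. These steps therefore cost $mnN$ in total, which is dominated by the emission bound.

This proves part 2. For part 1 we also count repairs, with $\theta=1$.

*Repair.* Forming $A$ and $G_{t+1}\circ\dots\circ G_m$ costs $mn^2$, and the Gibbs draws cost $\sigma^{-2}n^2$. We apply $C_t$ to the $n\times g$ matrix with columns $Dz_{u_a}$ by applying $G_{t+1}\circ\dots\circ G_m$ and the factored matrix $L'_{t+1}L_{t+1}'^T$ separately. As $g=O(\ell n^{1-\beta})$, this costs $n^{\omega(1,1,1-\beta)}$. Multiplying by $Z^TD$ takes $\lceil w/n\rceil$ further products of that size and yields every term of $\hat\Phi$.

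One repair thus costs $m\sigma^{-4}n^{\omega(1,1,1-\beta)}$. By (12), the expected number of repairs in a pass is at most $n^{-\gamma}$. This proves part 1. ∎

### C.5 Proof of Theorem 1

Apply Lemma 3 with $\delta=\varepsilon\sigma_\xi^2/(4n)$. By $(\dagger)$, replacing $K$ by $\sum_l\pi_lK^{(l)}$ changes the target by at most $\varepsilon/2$. Use Theorem 5 to draw independent vectors $y^{(l)}$ within $\varepsilon/(2q)$ of $\mathcal N(0,K^{(l)}+\sigma_\xi^2I)$. With a fresh $\xi\sim\mathcal N(0,I)$, return
$$\sum_l\sqrt{\pi_l}\,y^{(l)}+\Big(1-\sum_l\pi_l\Big)^{1/2}\sigma_\xi\,\xi.$$
The total error is at most $\varepsilon$. Since $m=O(d\log n)$ and $q,r$ are polylogarithmic, it remains to choose the parameters. The last three columns below are upper bounds.

| Case | $(\beta,\eta,\mu)$ | $\gamma$ | $\omega(1,\eta,\eta)$ | $\omega(1,\mu,\beta)$ | $\omega(1,1,1-\beta)-\gamma$ |
|---|---|---|---|---|---|
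| Part 1 | $(0.62,0.772,0.884)$ | $0.08$ | $1.920996$ | $1.9209$ | $1.92$ |
| Part 2 | $(0.586,0.734,0.84)$ | $0$ | $1.8687$ | $1.8689$ | not needed |
| Part 1, using only [14] | $(0.6,0.74,0.86)$ | $0.03$ | $1.975$ | $1.9785$ | $1.9793$ |

The first two rows follow from (2). For the third, Table 1 of [14] gives these bounds.

| $c$ | $0.4$ | $0.6$ | $0.7$ | $1$ | $1.5$ | $2$ |
|---|---|---|---|---|---|---|
| $\omega(1,1,c)\le$ | $2.0093$ | $2.0924$ | $2.1528$ | $2.3714$ | $2.7947$ | $3.2501$ |

We combine them by subadditivity, using
$$(1,0.74,0.74)=0.22\,(1,1,1)+0.52\,(1.5,1,1),$$
$$(1,0.86,0.6)=0.14\,(2,1,1)+0.44\,(1,1,0.6)+0.28\,(1,1,0.7).$$
The exponents in the three cases are strictly below $1.921$, $1.87$ and $1.98$ respectively, so the factors $n^{o(1)}$ are absorbed. ∎

## D Summary of algorithms

The table shows the dependence on $n$ and $\varepsilon$. It omits logarithms and polynomial factors in $d$ and $1/\sigma_\xi$.

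| Method | Kernels | Time |
|---|---|---|
| Classical Cholesky | any | $n^3$ |
| Random Fourier features [1] | stationary | $n^3\varepsilon^{-2}$ |
| CIQ [1] | any | $n^{5/2}$ |
| Preconditioned CIQ [1] | depends on eigenvalue decay | $n^{2.375}$ as tabulated; never below $n^2$ |
| Gibbs [6, 15] | any | $n^2$ |
| **MRS** | class (1) | $n^{1.921}$ (expected) |
| **MRS without repairs** | class (1) | $n^{1.87}\varepsilon^{-1}$ (worst case) |

CIQ and Gibbs use nearly linear memory. MRS stores matrices with $n$ rows and $O(rN)$ columns, and it also stores $n\times n$ matrices during a repair.

## E Further work

We have no reason to think that the exponents are optimal. We do not know whether polylogarithmic dependence on $1/\varepsilon$ is possible in subquadratic worst-case time, or whether fast matrix multiplication can be avoided. The noiseless case and a finite-precision analysis are also left open.
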